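# Limits of Exact Conic Formulations for Polynomial Approximation in Hölder–Zygmund Spaces

Claude

*Autonomous unpublished manuscript*

**Summary.** A norm-constrained linear problem, restricted to polynomials, becomes a semidefinite program when the norm ball has a semidefinite representation. We determine when this happens for the usual Hölder–Zygmund norms of order $r>0$ on $[-1,1]$: exact representations exist in every degree if and only if $r$ is rational and not an integer. For these orders, matrix blocks of order $2d^2$ suffice in degree $d\ge2$, although we do not bound their number. For integer $r$ and $d\ge r+16$, there is no exact representation of any size, even if exponential and power cones are also allowed.

## 1 Introduction

Since the work of Markov and Lukács, polynomials that are nonnegative on an interval have been described by sums of squares. Interior-point methods turned this description into an algorithmic tool [10]. Devolder, Glineur and Nesterov [4] used it to solve norm-constrained problems in functional spaces without discretization. They restrict the unknown function to polynomials and rewrite the norm constraint exactly as a structured convex constraint. They do so for Hilbert spaces, and for $L^q$ and $W^{k,q}$ on an interval when $q$ is even or infinite.

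The limits of such reformulations are now better understood. Compact convex semialgebraic sets with smooth, positively curved boundary have semidefinite representations [8], even with blocks of order two [15]. Closed convex hulls of semialgebraic curves also have semidefinite representations [14]. On the other hand, most cones of nonnegative multivariate polynomials have none [13], and the same holds for copositive cones of order at least five [3].

This could suggest that the approach of [4] extends to every classical supremum norm in one variable. We show that it does not, and we locate its limit on the Hölder–Zygmund scale, which interpolates between the spaces $W^{k,\infty}$. For the norms defined in Section 2 and polynomials of degree $d$, three situations occur.

- If the order $r$ is an integer and $d\ge r+16$, the unit ball is semialgebraic but cannot be represented with semidefinite, exponential and power cones (Theorem 1).
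- If $r$ is rational and not an integer, and $d\ge2$, the ball has a semidefinite representation. The least possible block order lies between $\lfloor d/2\rfloor+1$ and $2d^2$. It grows linearly in $d$ when the fractional part of $r$ has the form $1-1/n$ (Theorem 2).
- If $r$ is irrational and $d\ge\lceil r\rceil+1$, the ball is not semialgebraic (Section 6).

These balls are cut out by two-parameter families of inequalities and have nonsmooth boundaries, so the positive results above do not apply. Scheiderer [12] obtains sum of squares certificates on compact surfaces, but without the uniformity that a representation requires. Our negative result uses his local obstruction [13], in a form close to that of Fawzi [6]. We extend it to the additional cones and show that it occurs inside a univariate norm ball. To our knowledge, neither Theorem 1 nor Theorem 2 was previously known.

## 2 Problem class and examples

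The problems studied in [4] have the form

$$\inf_{x\in X}\ \langle c,x\rangle\quad\text{s.t.}\quad\langle a_i,x\rangle=b_i\ \ (i=1,\dots,L),\qquad\|x\|_X\le M.\tag{P}$$

We take for $X$ a Hölder–Zygmund space on $[-1,1]$. Write its order as $r=k+\sigma$, with $k\ge0$ an integer and $0<\sigma\le1$. Define

$$[p]_\sigma=\sup_{s<t}\frac{|p(t)-p(s)|}{(t-s)^\sigma}\quad(\sigma<1),\qquad [p]_1=\sup_{t,\,h>0}\frac{|p(t+h)-2p(t)+p(t-h)|}{h},$$

where all arguments lie in $[-1,1]$. As is done for $W^{k,\infty}$ in [4], we combine the terms of the norm by a maximum:

$$\|x\|_X=\max\big\{\|x\|_\infty,\dots,\|x^{(k)}\|_\infty,\ [x^{(k)}]_\sigma\big\}.$$

For example, let $x$ be the purchase plan in the supply problem of [4]. The choice $r=1/2$ limits its change over each time window in proportion to the square root of the length of that window. The choice $r=1$ gives the Zygmund norm, which limits the deviation from linear interpolation at the middle of each window.

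Let $\mathcal P_d$ be the space of real polynomials of degree at most $d$. When (P) is restricted to $\mathcal P_d$, its only nonlinear constraint is $x/M\in B_{r,d}$, where

$$B_{r,d}=\{x\in\mathcal P_d:\|x\|_X\le1\}.$$

We write $T=\{(s,t):-1\le s\le t\le1\}$. We denote by $I_kp$ the $k$-fold primitive of $p$, each integration starting at $0$. Its derivatives of order at most $k$ are bounded by $\|p\|_\infty$.

## 3 Finite-dimensional formulations

A *lift* of a convex set $B$ is a representation $B=\pi(\mathcal K\cap\mathcal L)$, with $\mathcal K$ a cone, $\mathcal L$ an affine subspace and $\pi$ a linear map. We consider two kinds.

1. In a *semidefinite lift of block order $N$*, the cone $\mathcal K$ is a finite product of cones of positive semidefinite matrices of order at most $N$. The existence of such a lift is preserved by finite intersections, affine images and preimages, and conic hulls of bounded sets.
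2. In a *standard lift*, the factors may also include exponential cones $\operatorname{cl}\{z:z_2>0,\ z_2e^{z_1/z_2}\le z_3\}$ and power cones $\{z:z_1,z_2\ge0,\ z_1^\lambda z_2^{1-\lambda}\ge|z_3|\}$ with $0<\lambda<1$. All the formulations in [4] can be written in this way.

We construct lifts through the factorization principle of [7]. A real function on a product $\Theta\times\Xi$ is called a *kernel*. It is *$N$-factorable* if it is a finite sum $\sum_i\langle A_i(\theta),C_i(\xi)\rangle$ with positive semidefinite matrices of order $N$. No continuity of these matrices is required. Sums of $N$-factorable kernels are $N$-factorable, and so are their products with $1$-factorable kernels.

Suppose that $S(p,\xi)$ is affine in $p$ and has such a factorization on $B\times\Xi$. Then

$$B\subset\Big\{p:\ \exists\,Y_i\succeq0,\ \ S(p,\xi)=\sum_i\langle Y_i,C_i(\xi)\rangle\ \ \forall\xi\Big\}\subset\{p:S(p,\xi)\ge0\ \ \forall\xi\}.\tag{1}$$

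The equations in (1) define an affine subspace of a finite-dimensional space. Hence the middle set has a lift of block order $N$.

Call a kernel *regular* if it is a finite sum of products $a(\theta)b(\xi)$ of continuous functions. The next lemma is a compactness version of a positivity argument used in [15].

**Lemma 1.** *Let $\Theta$ and $\Xi$ be compact metric spaces.*

1. *A kernel that is $N$-factorable on a product neighbourhood of each point is $N$-factorable.*
2. *Let $Q$ be a symmetric matrix of regular kernels that is everywhere positive definite. Let $f$ be a vector of kernels such that all functions $f_i(\theta,\cdot)$ belong to one space of dimension $N$. Then $f^TQf$ is $N$-factorable. In particular, a positive regular kernel is $1$-factorable.*

*Proof.* For the first claim, take a finite cover by product neighbourhoods and refine it to a product of finite partitions. Multiply the local factorizations by the indicator functions of the cells and add them.

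For the second claim, write $Q=\mathbf Q(a(\theta),b(\xi))$ with $\mathbf Q$ bilinear and $a,b$ continuous vector functions. Given $(\theta_0,\xi_0)$, choose cubes around $a(\theta_0)$ and $b(\xi_0)$ on whose product $\mathbf Q$ is positive definite. Expressing $a$ and $b$ as convex combinations of vertices gives locally

$$Q=\sum_{i,j}\lambda_i(\theta)\lambda'_j(\xi)Q_{ij},$$

with nonnegative weights and constant matrices $Q_{ij}\succ0$. Each $f^TQ_{ij}f$ is a sum of terms $(\alpha(\theta)^T\beta(\xi))^2=\langle\alpha\alpha^T,\beta\beta^T\rangle$ with $\alpha,\beta\in\mathbb R^N$. The first claim completes the proof. □

## 4 Nonexistence of lifts for integer orders

We first give a general necessary condition for a standard lift, and then construct polynomials of degree at most 17 that violate it.

### 4.1 A necessary condition

**Lemma 2.** *Let $B$ have a standard lift and let $\Omega\subset\mathbb R^2$ be an open disc. Let $S(x,\xi)$ be a polynomial, affine in $x$ and nonnegative on $B\times\Omega$. There exists $a\in\Omega$ with the following property. If $x_\eta\in B$ and $\eta^{-6}S(x_\eta,a+\eta y)$ converges uniformly on $|y|\le1$ to a polynomial $G(y)$ as $\eta\downarrow0$, then $G$ is a sum of squares of polynomials.*

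*Proof.* Replace $\mathcal K$ by its smallest face containing $\mathcal K\cap\mathcal L$. Faces of semidefinite cones are semidefinite cones, and proper faces of the three-dimensional cones are isomorphic to orthants. We may therefore assume that $\mathcal L$ meets the interior of $\mathcal K$. For each $\xi\in\Omega$, conic duality gives $C(\xi)\in\mathcal K^*$ and $c_0(\xi)\ge0$ such that

$$S(\pi(Y),\xi)=\langle Y,C(\xi)\rangle+c_0(\xi)\qquad\forall\,Y\in\mathcal L.$$

Let $Y\in\mathcal K\cap\mathcal L$. In each exponential or power factor, split the components of $Y$ and $C(\xi)$ into at most three vectors on extreme rays. Apart from finitely many exceptional rays, the primal and dual extreme rays are generated by

$$(\alpha,1,e^\alpha)\quad\text{and}\quad(-1,\beta-1,e^{-\beta})$$

for the exponential cone, and by

$$(e^{(1-\lambda)\alpha},e^{-\lambda\alpha},\pm1)\quad\text{and}\quad(\lambda e^{-(1-\lambda)\beta},(1-\lambda)e^{\lambda\beta},\pm1)$$

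for a power cone. A pairing that involves an exceptional ray, or two power cone rays with equal signs, is a sum of products of nonnegative functions of the two arguments. Every other pairing equals $\psi(\alpha-\beta)$, where

$$\psi(z)=e^z-1-z\qquad\text{or}\qquad\psi(z)=\lambda e^{(1-\lambda)z}+(1-\lambda)e^{-\lambda z}-1.$$

In both cases $\psi(z)=z^2\kappa(z)$, with $\kappa>0$ and $\log\kappa$ Lipschitz on $\mathbb R$.

All choices depending on $\xi$ can be made definably in the structure $\mathbb R_{\mathrm{an},\exp}$. This structure is o-minimal, and its definable functions are analytic on a dense open set [5]. For semidefinite lifts, semialgebraic choices suffice. After shrinking $\Omega$, each chosen dual ray has a fixed type. For $x=\pi(Y)$, the function $S(x,\cdot)$ is then a sum of boundedly many terms of the forms

$$\|C_i(\xi)^{1/2}Y_i^{1/2}\|_F^2,\qquad A\,E(\xi),\qquad A\,E(\xi)\,\psi(\alpha-\beta(\xi)).$$

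Here $A\ge0$ and $\alpha$ do not depend on $\xi$, while $E\ge0$ and $\beta$ come from a fixed finite list of functions. Shrinking $\Omega$ again, we may assume that $\beta$, $E^{1/2}$ and the entries of $C_i^{1/2}$ are analytic.

Let $a$ be the centre of $\Omega$. Let $V$ be the finite-dimensional space spanned by these entries and the functions $E^{1/2}$ and $\beta E^{1/2}$. On the disc of radius $\eta$ around $a$, the factor $\kappa(\alpha-\beta(\xi))$ is constant up to a factor $1+O(\eta)$, uniformly in $\alpha$. Therefore

$$\eta^{-6}S(x_\eta,a+\eta y)=(1+O(\eta))\sum_{j=1}^Jv_{j,\eta}(a+\eta y)^2\qquad(|y|\le1),\tag{2}$$

with $v_{j,\eta}\in V$ and $J$ fixed.

Choose $D$ such that an element of $V$ is determined by its Taylor polynomial of degree $D$ at $a$, and fix a norm on $V$. For $v\in V$, this Taylor polynomial has supremum at least a constant times $\eta^D\|v\|$ on the disc of radius $\eta$. The remainder is $O(\eta^{D+1}\|v\|)$ there. By (2), the functions $v_{j,\eta}(a+\eta y)$ are uniformly bounded on $|y|\le1$. Each is therefore within $O(\eta)$ of a bounded polynomial of degree at most $D$. Passing to a subsequence in (2) expresses $G$ as a sum of squares. □

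### 4.2 Violating the necessary condition

A second difference involves three values of a univariate function. We therefore need a positive polynomial of the form $G_1(y_1)+G_2(y_2)+G_3(y_1+y_2)$ that is not a sum of squares. Related examples, which are separable up to a quadratic term, appear in [1]. We also need to prescribe the leading form, and we use a seven-point version of Hilbert's construction (see [11]).

**Lemma 3.** *Let $\omega_1,\omega_2,\omega_3>0$ and write $y_3=-y_1-y_2$. There exist univariate polynomials $L_i$ of degree at most five such that*

$$G(y_1,y_2)=\sum_{i=1}^3\big(\omega_iy_i^6+L_i(y_i)\big)$$

*is strictly positive on $\mathbb R^2$ and is not a sum of squares.*

*Proof.* Consider

$$E=\sum_i\omega_iy_i^2(y_i^2-1)^2,\qquad H=\sum_i(3y_i^5-5y_i^3).$$

The zeros of $E$ are the origin and the six permutations of $(1,-1,0)$. Its Hessian is positive definite at each of them, and its leading form is positive definite. The quintic $H$ and its gradient vanish at these seven points. Thus $|H|/E$ is bounded, and $E+\kappa H\ge0$ for some $\kappa>0$.

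Suppose that $E+\kappa H=\sum h_j^2$. Each $h_j$ has degree at most three and vanishes at the seven points. Since this set is centrally symmetric, the even part of $h_j$ vanishes there too. This even part is then a quadratic form vanishing on three distinct lines, so it is zero. Hence $\sum h_j^2$ is even. This is impossible, because $E$ is even, $H$ is odd, and $H=-60$ at $(1,1,-2)$.

The cone of sums of squares of degree at most six is closed. We can therefore take $G=E+\kappa H+\epsilon$ for small $\epsilon>0$. □

Next, we need a point of the ball at which one constraint is active to order six. For a polynomial $p$, set

$$\rho_p(s,t)=\frac{p(s)-2p(\frac{s+t}2)+p(t)}{t-s},\qquad S_p(s,t)=(t-s)\big(1-\rho_p(s,t)\big).$$

The function $\rho_p$ is a polynomial that vanishes on the diagonal. Moreover, $[p/2]_1\le1$ if and only if $|\rho_p|\le1$ on $T$. Define

$$F(t)=\frac{45045}{256}\int_0^tu^4(1-u^2)^5\,du,\qquad\varphi(t)=tF(t).$$

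The polynomial $F$ is odd and increasing on $[-1,1]$, with $F(1)=1$. Thus $\varphi$ is even, has degree 16, and satisfies $0<\varphi(t)<|t|$ for $0<|t|<1$. The zero of $\varphi$ at $0$ and the zeros of $|t|-\varphi(t)$ at $\pm1$ have order exactly six.

**Lemma 4.** *We have $\rho_\varphi(-1,1)=1$, and $|\rho_\varphi|<1$ at every other point of $T$.*

*Proof.* Let $s<t$, $m=(s+t)/2$, $h=(t-s)/2$ and $\Delta=\varphi(s)-2\varphi(m)+\varphi(t)$.

If $s\le0\le t$, then $\Delta\le|s|+|t|=2h$, with equality only at $(-1,1)$. Also $\Delta\ge-2\varphi(m)>-2h$.

By symmetry, it remains to treat $0\le s<t\le1$. Here

$$\Delta=t\big(F(t)-F(m)\big)-s\big(F(m)-F(s)\big).$$

Both terms are nonnegative, and we show that each is less than $2h$. Direct computation gives

$$\max_{[0,1]}uF'(u)=\frac{45045}{256}\Big(\frac2{3\sqrt3}\Big)^5<\frac32,\qquad\int_0^1uF'(u)^2du=\Big(\frac{45045}{256}\Big)^2\frac1{30030}<1.04.$$

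The second term is at most $\int_s^muF'(u)\,du<\frac32h$.

For the first term, put $z=h/t\le1/2$. We must show that $F(t)-F(m)<2z$. If $z\le0.45$, convexity and the inequality $\log(1/0.55)<0.6$ give

$$F(t)-F(m)\le\tfrac32\log\frac1{1-z}<2z.$$

If $z>0.45$, the Cauchy–Schwarz inequality gives

$$\big(F(t)-F(m)\big)^2\le1.04\log(t/m)\le1.04\log2<0.81<(2z)^2.\qquad\square$$

### 4.3 Nonexistence result

**Theorem 1.** *If $r\ge1$ is an integer and $d\ge r+16$, then $B_{r,d}$ has no standard lift. In particular, it has no semidefinite lift.*

*Proof.* We have $k=r-1$ and $d\ge k+17$. For $a=(s_0,t_0)$ near $(-1,1)$, put $m_0=(s_0+t_0)/2$. Let $p_a\in\mathcal P_{17}$ be the Hermite interpolant that agrees up to order five with the function $-t$ at $s_0$, with $0$ at $m_0$, and with $t$ at $t_0$. It depends continuously on $a$, and $p_{(-1,1)}=\varphi$. From the identity

$$S_p(s,t)=\big(-s-p(s)\big)+\big(t-p(t)\big)+2p\big(\tfrac{s+t}2\big)$$

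we obtain, with $y_3=-y_1-y_2$,

$$S_{p_a}(a+y)=\sum_{i=1}^3\omega_i(a)y_i^6+O(|y|^7).$$

For $a$ near $(-1,1)$, the $\omega_i(a)$ are bounded below by a positive constant and the remainder is uniform. Hence $\rho_{p_a}<1$ on a punctured disc of fixed radius around $a$. Lemma 4 and continuity control the rest of $T$. We can thus choose an open disc $\Omega\subset T$ near $(-1,1)$ such that, for every $a\in\Omega$,

$$\|p_a\|_\infty<2,\qquad\rho_{p_a}>-1\ \text{ on }T,\qquad\rho_{p_a}<1\ \text{ on }T\setminus\{a\}.\tag{3}$$

Suppose that a standard lift exists. Apply Lemma 2 to $S(x,\xi)=S_{2x^{(k)}}(\xi)$, and fix the resulting point $a\in\Omega$. Take $G$ from Lemma 3 with weights $\omega_i(a)$. Define $e_\eta\in\mathcal P_{17}$ by the following congruences modulo $v^6$:

$$e_\eta(s_0+v)\equiv-\eta^6L_1(v/\eta),\qquad e_\eta(t_0+v)\equiv-\eta^6L_2(v/\eta),\qquad e_\eta(m_0-\tfrac v2)\equiv\tfrac12\eta^6L_3(v/\eta).$$

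Since $\deg L_i\le5$, we have $e_\eta=O(\eta)$. The polynomial $p_\eta=p_a+e_\eta$ therefore satisfies

$$S_{p_\eta}(a+y)=\eta^6G(y/\eta)+O\big(\eta|y|^6+|y|^7\big).\tag{4}$$

The first term is at least a positive constant times $\eta^6+|y|^6$. Thus $S_{p_\eta}\ge0$ on a fixed disc around $a$ for all small $\eta$. By (3) and compactness, it follows that $|\rho_{p_\eta}|\le1$ on $T$ and $\|p_\eta\|_\infty<2$ for small $\eta$.

Hence $x_\eta=I_kp_\eta/2$ belongs to $B_{r,d}$. By (4), $\eta^{-6}S(x_\eta,a+\eta y)$ converges uniformly to $G$ on the unit disc. Since $G$ is not a sum of squares, this contradicts Lemma 2. □

## 5 Existence of lifts for rational non-integer orders

Let $\sigma=j/n$ with integers $0<j<n$, and let $d\ge2$. Define

$$K=\{p\in\mathcal P_d:p(0)=0,\ [p]_\sigma\le1\},\qquad g_p(s,t)=(t-s)^\sigma-p(t)+p(s).$$

The set $K$ is compact. The main difference from Section 4 is that the mixed derivative

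$$\partial_s\partial_tg_p=\gamma:=\sigma(1-\sigma)(t-s)^{\sigma-2}>0\tag{5}$$

does not depend on $p$. The Hessian of $g_p$ can therefore degenerate in only one direction. We prove a factorization lemma for such zeros, bound their multiplicity, and then treat the boundary of $T$.

### 5.1 A local factorization lemma

**Lemma 5.** *Let $\Theta$ be a compact metric space and $\theta_0\in\Theta$. Let $G_\theta(v,w)$ be real polynomials of bounded degree whose coefficients are continuous in $\theta$. Assume that*

*A1. $G_{\theta_0}=\partial_wG_{\theta_0}=0$ and $\partial_w^2G_{\theta_0}>0$ at the origin.*

*Let $w=Y_\theta(v)$ be the local solution of $\partial_wG_\theta=0$, and put $R_\theta(v)=G_\theta(v,Y_\theta(v))$. Assume further that*

*A2. $R_{\theta_0}$ has a zero of finite order $\mu$ at $0$,*

*A3. for some $\delta>0$ and all $\theta$ near $\theta_0$, we have $R_\theta\ge0$ on $J$, where $J=[-\delta,\delta]$ or $J=[0,\delta]$.*

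*Let $\hat v=v+\tau(\theta)w$, where $\tau$ is continuous and $\tau(\theta_0)=0$. Then, near $(\theta_0,0)$,*

$$G_\theta(\hat v,w)=K_0+\chi K_1,$$

*where $K_0$ and $K_1$ are $(\mu+2)$-factorable kernels in $\theta$ and $(v,w)$. Here $\chi=1$ if $J=[-\delta,\delta]$, and $\chi=\hat v$ if $J=[0,\delta]$.*

*Proof.* We work on small compact neighbourhoods and omit the index $\theta$. The functions $Y$ and $R$ are holomorphic on a fixed small disc and continuous in $\theta$. By Rouché's theorem, $R$ has exactly $\mu$ zeros there, and they tend to $0$ as $\theta\to\theta_0$. Let $W$ be the monic real polynomial with these zeros. The quotient $R/W$ is positive on the real part of the disc. By A3, $W$ is nonnegative on $\mathbb R$ or on $[0,\infty)$, respectively. The classical representations of such polynomials give

$$W(\hat v)=A_0(\hat v)^2+\chi A_1(\hat v)^2,$$

where $A_0$ and $A_1$ stay in a fixed compact set of polynomials of degree at most $\mu/2$.

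Let $Z$ be the polynomial of degree less than $\mu$ that interpolates $Y$ at the zeros of $W$, with multiplicities. Cauchy's integral formulas show that $W$ and $Z$ are continuous in $\theta$. Since $W$ divides $Y-Z$ on the disc,

$$G(v,Z(v))\equiv R(v)\pmod{W^2},\qquad\partial_wG(v,Z(v))\equiv0\pmod W.$$

Both left-hand sides are polynomials, so they are divisible by $W$ as polynomials. Taylor expansion in $w$ now yields

$$G(v,w)=U_1\,W(v)+U_2\,(w-Z(v))^2.\tag{6}$$

Here $U_1$ and $U_2$ are polynomials of bounded degree with continuous coefficients, and both are positive at $(\theta_0,0)$.

Substitute $\hat v$ for $v$ in (6), and consider the ideal $\mathcal I=(W(\hat v),\,w-Z(\hat v))$ of $\mathbb R[v,w]$. It has codimension $\mu$. The monomials $1,v,\dots,v^{\mu-1}$ form a basis of the quotient at $\theta_0$, and hence for nearby $\theta$. Thus $\mathcal I$ contains the components of a vector

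$$f=\big(\tilde W(v),\ w-\tilde Z(v)\big),$$

with $\tilde W$ monic of degree $\mu$ and $\deg\tilde Z<\mu$. These polynomials are continuous in $\theta$ and equal $W$ and $Z$ at $\theta_0$.

Division by $w-\tilde Z$ and then by $\tilde W$ writes any polynomial $A$ as $\tilde A(v)+M_A^Tf$, with $\deg\tilde A<\mu$. For $A$ of bounded degree, the result has bounded degree and is continuous in $(\theta,A)$. Moreover, $\tilde A=0$ when $A\in\mathcal I$. In particular,

$$W(\hat v)^2+U_2\,(w-Z(\hat v))^2=f^TQf,$$

where $Q$ is a symmetric matrix of regular kernels, equal to $\operatorname{diag}(1,U_2)$ at $\theta_0$.

Put $U=U_1-W(\hat v)$, which is positive near $(\theta_0,0)$. Identity (6) becomes

$$G(\hat v,w)=U\big(A_0(\hat v)^2+\epsilon|f|^2\big)+\chi U\big(A_1(\hat v)^2+\epsilon|f|^2\big)+f^T\big(Q-\epsilon(1+\chi)U\,\mathrm{Id}\big)f.$$

For small $\epsilon>0$, the last matrix is positive definite near $(\theta_0,0)$. Each of the first two brackets is a positive definite quadratic form in $(\tilde A_i,f)$. Its matrix is regular if the coefficients of $A_i$ are treated as additional parameters in a compact set. The functions $\tilde A_i$ and the components of $f$ all lie in $\operatorname{span}\{w,1,v,\dots,v^\mu\}$, which has dimension $\mu+2$. Lemma 1 proves the claim. □

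### 5.2 Satisfying the hypotheses of the local lemma

#### Multiplicity of the zeros

The *Milnor number* $\nu$ of a critical point is the codimension of the ideal generated by the partial derivatives in the local ring of convergent power series. It does not depend on the coordinates. Under A1, it equals the order of $R'_{\theta_0}$ at $0$, so that $\mu=\nu+1$.

**Lemma 6.** *Let $p\in\mathcal P_d$, and let $(s_0,t_0)$, with $s_0<t_0$, be a critical point of $g_p$ with positive semidefinite Hessian. Then both diagonal entries of the Hessian are positive, and $\nu\le2(d-2)^2+1$. If $\sigma=1-1/n$, then also $\nu\le4n(d-1)+1$.*

*Proof.* The first claim follows from (5). Put $q=p'$ and $e=\deg q\le d-1$. The diagonal entries are $q'(s_0)-\gamma$ and $-q'(t_0)-\gamma$. Hence $q'(s_0)>0>q'(t_0)$, and $e\ge2$.

Since $\partial_sg_p+\partial_tg_p=q(s)-q(t)$, consider the complex curve

$$\Gamma:\quad\frac{q(t)-q(s)}{t-s}=0.$$

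It has degree $e-1$ and is smooth at $(s_0,t_0)$, with nonzero tangent field $q'(t)\partial_s+q'(s)\partial_t$. The number $\nu$ is the order of $E-\sigma$ along $\Gamma$, where $E=q(t)(t-s)^{1-\sigma}$. The derivative of $E$ along the tangent field is $(t-s)^{1-\sigma}\Psi$, where

$$\Psi=q'(s)q'(t)-(1-\sigma)\,q(t)\,\frac{q'(t)-q'(s)}{t-s}$$

is a polynomial of degree at most $2e-2$.

Suppose that $\Psi$ vanishes on the irreducible component of $\Gamma$ through $(s_0,t_0)$. Then the polynomial $E^n=q(t)^n(t-s)^{n-j}$ is constant on that component. However, the points at infinity of $\Gamma$ satisfy $(t^e-s^e)/(t-s)=0$, so they have $t\ne0$ and $t\ne s$. Therefore $|E^n|$ tends to infinity along every unbounded branch, a contradiction. Bézout's theorem now gives $\nu-1\le2(e-1)^2$.

If $\sigma=1-1/n$, define the rational maps $f_\pm(z)=z\pm(\sigma/q(z))^n$. Up to local units, the partial derivatives of $g_p$ are $t-f_+(s)$ and $s-f_-(t)$. Thus $\nu$ is the multiplicity of the fixed point $t_0$ of $f_+\circ f_-$.

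Each map $f_\pm$ has degree $ne+1$, and hence at most $2ne$ critical values. Their composition has at most $4ne$ critical values. By the theorems of Leau and Fatou [9, §10], a fixed point of multiplicity $\nu\ge2$ of a rational map of degree at least two has $\nu-1$ disjoint invariant basins, each containing a critical point. Each basin then contains a critical value, so $\nu-1\le4ne$. □

Set $N=2d^2$ in general, and $N=\min\{2d^2,4nd\}$ if $\sigma=1-1/n$. Then $N\ge d+3$, and $N\ge\nu+3$ at every point covered by Lemma 6.

The kernel $g_p/(t-s)^\sigma$ extends to a regular kernel on $K\times T$, equal to $1$ on the diagonal. We show that it is $N$-factorable. By Lemma 1, it suffices to factor $g_p$ near each pair $(p_0,\xi_0)$ with $g_{p_0}(\xi_0)=0$ and $\xi_0=(s_0,t_0)$ off the diagonal.

We use the coordinates $(s,u)$, where $u=(t-s)^{1/n}$, and write $u_0$ for the value of $u$ at $\xi_0$. In these coordinates,

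$$g_p=u^j-p(s+u^n)+p(s)$$

is a polynomial. We also use the symmetry $(p,s,t)\mapsto(-p(-\,\cdot),-t,-s)$, which preserves the kernel and exchanges the edges $s=-1$ and $t=1$.

#### Zeros that are not critical points

Such a zero lies on the boundary of $T$. By symmetry, we may assume that $s_0=-1$ and that the derivative of $g_{p_0}(s,t)$ in $s$ is positive there. Then

$$g_p(s,t)=g_p(-1,t)+(s+1)U,$$

where $U$ is a regular kernel, positive near $(p_0,\xi_0)$. The last term is $1$-factorable.

The first term is a polynomial in $v=u_0-(t+1)^{1/n}$. For $p=p_0$, its zero has order at most $d+1$, because its derivative of order $d+1$ in $t$ does not vanish. Add $w^2$, apply Lemma 5 with $\tau=0$, and set $w=0$. We use $J=[0,\delta]$ if $t_0=1$, in which case $v\ge0$ on $T$, and $J=[-\delta,\delta]$ otherwise. This gives a $(d+3)$-factorization.

#### Critical zeros other than the corner $(-1,1)$

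By symmetry, $\xi_0$ is interior or lies on the edge $s=-1$. The Hessian is nonnegative on a half-plane, so it is positive semidefinite. Take $v=s-s_0$, $w=u-u_0$ and $\tau=0$. Lemma 6 gives A1 and A2, with $\mu+2=\nu+3\le N$.

In the interior case, the curve $w=Y_p(v)$ lies in $T$ for small $|v|$. In the edge case, it lies in $T$ for small $v\ge0$, and $v\ge0$ throughout $T$. Hence A3 holds, and Lemma 5 gives an $N$-factorization.

#### Critical zeros at the corner

Put $z_1=s+1$ and $z_2=1-t$. In these coordinates, the Hessian $H$ of $g_{p_0}$ is nonnegative on the positive quadrant and has off-diagonal entry $-\gamma<0$. It is therefore positive semidefinite, and Lemma 6 applies.

Let $\tilde z_2$ be the linearization of $z_2=1-s-u^n$ in $(s,u)$ at the corner. By concavity, $\tilde z_2\ge z_2\ge0$ on $T$. Replacing $z_2$ by $\tilde z_2$ changes neither $H$ nor the gradients at the corner.

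Denote the gradient of $g_p$ at the corner by $(\beta_1(p),\beta_2(p))$. The set $K$ is covered by the three closed sets defined by $\beta_1\le0$, by $\beta_2\le0$, and by $\beta_1,\beta_2\ge0$. It suffices to factor the kernel on each of them, and the first is symmetric to the second. To treat the last two together, let $\Theta$ be the compact set of pairs $(p,\lambda)\in K\times[0,1]$ such that

$$(\beta_1,\beta_2)\in\mathbb R_+(\lambda,1-\lambda),\qquad\text{or}\qquad\lambda=1\ \text{ and }\ \beta_2\le0.\tag{7}$$

Fix $\theta_0=(p_0,\lambda_0)$. Let $G_{(p,\lambda)}$ be the polynomial $g_p$ written in the affine coordinates

$$\ell_\lambda=\lambda z_1+(1-\lambda)\tilde z_2,\qquad w=\tilde z_2-z_1.$$

With $v=\ell_{\lambda_0}$, we have $\ell_\lambda=v+(\lambda_0-\lambda)w$, which is the form required for $\hat v$. Differentiation in $w$ at fixed $\ell_\lambda$ has direction $\zeta=(\lambda-1,\lambda)$. Since $\zeta^TH\zeta>0$, hypothesis A1 holds. Lemma 6 gives A2.

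For A3, consider the curve $w=Y_\theta(\ell_\lambda)$ for small $\ell_\lambda\ge0$. Under the first alternative in (7), it starts at the corner. Under the second, $Y_\theta(0)\ge0$, so it starts on the edge $s=-1$ of $T$. At $\theta_0$, its initial tangent is annihilated by

$$\zeta^TH=\big(-(1-\lambda_0)H_{11}-\lambda_0\gamma,\ \ (1-\lambda_0)\gamma+\lambda_0H_{22}\big).$$

The first entry is negative and the second is positive. Since $\ell_{\lambda_0}$ increases along the tangent, both components of the tangent are positive. By continuity, $z_1$ and $z_2$ increase along the curve on a fixed interval $[0,\delta]$, for all $\theta$ near $\theta_0$. The curve therefore stays in $T$, which proves A3.

Lemma 5 gives $g_p=K_0+\ell_\lambda K_1$, and the kernel $\ell_\lambda$ is $1$-factorable on $T$. Cover $\{p_0\}\times[0,1]$ by finitely many of the resulting neighbourhoods, and choose one admissible $\lambda$ for each $p$. This gives the required $N$-factorization near $(p_0,\xi_0)$.

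### 5.3 Existence result

**Theorem 2.** *Let $r>0$ be rational and not an integer, and let $d\ge2$. Then $B_{r,d}$ has a semidefinite lift, and the least possible block order $N_{r,d}$ satisfies*

$$\lfloor d/2\rfloor+1\le N_{r,d}\le2d^2.$$

*If the fractional part of $r$ is $1-1/n$ for an integer $n\ge2$, then also $N_{r,d}\le4nd$.*

*Proof.* Apply (1) to the factorization of Section 5.2, within the subspace $p(0)=0$. The intersection of the middle set in (1) with its negative is exactly $K$, so $K$ has a lift of block order $N$. The ball $B_{r,d}$ is defined by $x^{(k)}-x^{(k)}(0)\in K$ and by the inequalities $1\pm x^{(l)}\ge0$ on $[-1,1]$ for $l\le k$. The latter have lifts of block order $\lfloor d/2\rfloor+1$ [10]. This proves the upper bounds.

The cone generated by $1-B_{r,d}$ consists of all polynomials in $\mathcal P_d$ that are nonnegative on $[-1,1]$. Averkov [2, Corollary 3] shows that the cone of polynomials of degree at most $2m$ that are nonnegative on an interval requires block order at least $m+1$. Intersecting with $\mathcal P_{2\lfloor d/2\rfloor}$ gives the lower bound. □

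## 6 The remaining orders and related norms

### $X$ has irrational order

Let $d\ge k+2$, and consider $p_\beta(t)=t^2-\frac12+\beta t$ for $0<\beta<1$. We have

$$\|p_\beta\|_\infty\le\tfrac12+\beta<p_\beta(1)-p_\beta(0)\le[p_\beta]_\sigma.$$

Among windows of length $h$, the largest increment in absolute value occurs on the one ending at $1$. Therefore

$$\|I_kp_\beta\|_X=\max_{0<h\le2}h^{1-\sigma}(2+\beta-h)=\frac{(1-\sigma)^{1-\sigma}}{(2-\sigma)^{2-\sigma}}\,(2+\beta)^{2-\sigma}.$$

For irrational $\sigma$, this is not a semialgebraic function of $\beta$. Hence $B_{r,d}$ is not semialgebraic and has no semidefinite lift. Together with Theorems 1 and 2, this completes the classification.

**Theorem 3.** *For $r>0$, the balls $B_{r,d}$ have semidefinite lifts for all degrees $d$ if and only if $r$ is rational and not an integer.*

### $X$ is a Besov space with even exponent

Replace the suprema of Section 2 by $L^q$ norms, using the measure $dt\,dh/h$ for the difference quotients with step $h$. This gives the Besov space $B^r_{q,q}$. For even $q$, the $q$-th power of the seminorm of a polynomial is the integral of the $q$-th power of a divided difference against a finite positive measure. A positive cubature formula turns it into a finite sum of $q$-th powers of linear forms. The quadrature formulation of [4] therefore applies for every real $r>0$, while the limiting case $q=\infty$ is governed by Theorem 3.

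Our results concern exact formulations of the stated norms. They do not exclude approximate formulations or algorithms that avoid conic lifts. We do not know the smallest degree for which Theorem 1 holds, nor whether the number of blocks in Theorem 2 can be made polynomial in $d$.
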